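# Decentralized Learning with Arbitrary Compression and a Single Error Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods that support arbitrary biased compression keep an error memory on every worker. We ask how many of these memories are needed. For linear speedup on smooth non-convex problems with non-IID data, the answer is none: difference compression (DCD) with local momentum achieves it at every compression quality $\delta$. Its leading term is larger than that of mini-batch SGD by a factor $1/\delta$, and we prove a matching lower bound on every network. To remove this factor, one memory suffices. If any single worker runs CHOCO-SGD and all others run DCD, the leading term is that of uncompressed centralized training. With a standard dual correction, this scheme needs no bound on data heterogeneity and has a shorter transient time than the best guarantees we know for methods with error feedback on all workers.

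## 1 Introduction

Biased compressors such as top-$k$ and scaled sign are a common way to reduce the traffic of decentralized training. Used directly, they can make SGD diverge, so they are combined with error feedback. In CHOCO-SGD (Koloskova et al., 2019), each of the $n$ workers keeps a private model next to the public copy that its neighbors see. The difference between the two is its error memory. Koloskova et al. (2020) proved that this method has a linear speedup on non-convex problems at any compression ratio.

Table 1 of the latter paper contains an unexplained observation. The baseline DCD (Tang et al., 2018) has no error memory, and its analysis covers only accurate unbiased compressors. Yet DCD with momentum and sign compression reaches 92.40% test accuracy, against 92.46% for CHOCO-SGD. With top-1% sparsification it still trains, but falls behind (89.79% against 91.73%).

The two methods send the same kind of message, a compressed increment of the public copy. Each worker can therefore run either one. This leads to our question: *how many workers need error feedback?*

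**Contributions.**

- **None, for linear speedup.** DCD with local momentum converges for arbitrarily strong biased compression, with leading term $O(\delta^{-1}/\sqrt{nT})$ after $T$ iterations.
- **The factor $1/\delta$ is tight.** On every network, one convex instance forces it for all stepsizes and momentum factors. Layer-wise top-$k$ and sign lose at least a factor $1/\sqrt\delta$.
- **One, for the optimal leading term.** If any nonempty set of workers uses error feedback, the leading term is $O(1/\sqrt{nT})$. For spectral gap $\rho$ and arbitrary heterogeneity, one such worker gives transient time $O(n^3\rho^{-2}\delta^{-2}+n\rho^{-2}\delta^{-4})$. The best earlier bound we know is $O(n^3\rho^{-4}\delta^{-4})$, with $n$ memories.

## 2 Related Work

**Compression without error feedback.** Tang et al. (2018) analyze DCD for unbiased compressors whose relative error is small compared with the spectral gap. Zhang et al. (2019) relax this condition, but keep unbiasedness and a lower bound on the accuracy. Karimireddy et al. (2019) and Beznosikov et al. (2020) give examples where biased compression fails without feedback. Horváth & Richtárik (2021) avoid the memory by making the compressor unbiased. We leave the compressor unchanged.

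**Decentralized error feedback.** The bounded-gradient assumption in the analysis of CHOCO-SGD is avoided by BEER (Zhao et al., 2022), MoTEF (Islamov et al., 2025) and CED-EF (Alghunaim & Yuan, 2026). All of them use feedback on every worker. We know of no analysis in which only some workers do.

**Techniques.** Momentum is known to protect nonlinear updates from gradient noise (Cutkosky & Mehta, 2020; Fatkhullin et al., 2023). Our optional dual variable is the usual one of primal-dual methods (Shi et al., 2015; with compression, e.g. Xie et al., 2026). Steering a network through one node is the idea of pinning control (Chen et al., 2007), and grounded Laplacians are a standard tool for such systems (Barooah & Hespanha, 2006). For uncompressed decentralized SGD, Takezawa et al. (2026) showed that the noise term depends on an average over the spectrum. Our quantity $R$ plays the same role.

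## 3 Mixing CHOCO-SGD and DCD

**Distributed Setup.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$ and $f_i(x)=\mathbb E F_i(x,\xi_i)$. We write $|\cdot|$ for the Euclidean norm.

**Communication.** Workers $i\ne j$ exchange messages only if $w_{ij}>0$.

**Assumption 1.** $W=(w_{ij})$ is symmetric and doubly stochastic, with spectral gap $\rho:=1-\|W-J\|_2>0$, where $J:=\frac1n\mathbf 1\mathbf 1^\top$.

We put $K:=I-W$ and $\beta:=\|K\|_2<2$.

**Compression.** We use the same class of operators as Koloskova et al. (2020). Each call uses fresh randomness.

**Definition 3.1.** A possibly random map $Q$ is a $\delta$-compression operator, $0<\delta\le1$, if $\mathbb E|Q(x)-x|^2\le(1-\delta)|x|^2$ for all $x$.

**Algorithm.** Let $S\subseteq[n]$ be the set of workers with error feedback, and let $s:=|S|$.

> **Algorithm 1.** Input: stepsize $\eta$, momentum parameter $\alpha\in(0,1]$, consensus stepsize $\gamma$, switch $b\in\{0,1\}$. Initialize $x_i^0=\hat x_i^0=x^0$ and $m_i^{-1}=\lambda_i^0=0$. For $t=0,1,\dots$, each worker $i$ performs:
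>
> 1. $m_i^t=(1-\alpha)m_i^{t-1}+\alpha\nabla F_i(x_i^t,\xi_i^t)$
> 2. $k_i^t=\sum_jw_{ij}(\hat x_i^t-\hat x_j^t)$ and $v_i^t=-k_i^t-\lambda_i^t-\eta m_i^t$
> 3. if $i\in S$: $\;x_i^{t+1}=x_i^t+\gamma v_i^t$ and $q_i^t=Q(x_i^{t+1}-\hat x_i^t)$
> 4. if $i\notin S$: $\;q_i^t=Q(v_i^t)$ and $x_i^{t+1}=x_i^t+q_i^t$
> 5. send $q_i^t$ to the neighbors; every copy of $\hat x_i$ becomes $\hat x_i^{t+1}=\hat x_i^t+q_i^t$
> 6. $\lambda_i^{t+1}=\lambda_i^t+b\alpha k_i^t$

Workers outside $S$ have $x_i=\hat x_i$ and store no error.

For $b=0$ the variables $\lambda_i$ vanish. Then $S=\emptyset$ is DCD with local momentum, and $S=[n]$ is CHOCO-SGD with momentum factor $1-\alpha$, stepsize $\gamma\eta\alpha$ and public copies initialized at $x^0$. The option $b=1$ costs one more vector per worker and no extra communication. Its only purpose is to handle unbounded heterogeneity.

## 4 Convergence on Smooth Non-Convex Problems

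**Assumption 2.** Each $f_i$ is $L$-smooth, and $f(x^0)-\inf f\le F_0$ with $F_0>0$. Given the past, the stochastic gradients are independent across workers, unbiased, and of variance at most $\sigma^2$. If $b=0$, then also $\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\zeta^2$ for all $x$. If $b=1$, no such bound is assumed and we set $\zeta:=0$.

In both cases let $\zeta_0^2:=\frac1n\sum_i|\nabla f_i(x^0)-\nabla f(x^0)|^2$. DCD has no consensus stepsize, so we must also exclude overshooting.

**Assumption 3.** $Q$ is a $\delta$-compression operator, and for some $\kappa\in(0,\frac12]$ and all $x$,
$$\mathbb E\langle x,Q(x)\rangle-\tfrac\beta2\mathbb E|Q(x)|^2\ge\kappa\big(\mathbb E|Q(x)|^2+\delta|x|^2\big).$$

This does not restrict the compressor. After $W$ is replaced by $(3I+W)/4$, which costs at most a factor 4 in $\rho$, every compression operator satisfies it with $\kappa=1/4$. Top-$k$, random-$k$, sign and scaled QSGD satisfy it for $W$ itself, with $\kappa=(2-\beta)/4$ (Appendix C). The constants in $O(\cdot)$ depend only on $\kappa$.

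Two further quantities describe the network. Let $\pi$ be the uniform distribution on $S$, or on $[n]$ if $S=\emptyset$. Let $\mu_i:=n/s$ for $i\in S$ and $\mu_i:=1$ otherwise. Define
$$\Pi:=I-\mathbf 1\pi^\top,\qquad \Gamma:=\Pi K^\dagger\Pi^\top,\qquad R:=\tfrac1n\operatorname{tr}\Gamma,\qquad H:=\max_{u\ne0,\ \pi^\top u=0}\frac{\sum_i\mu_iu_i^2}{u^\top Ku}.$$
By Lemma A.1,
$$R\le\frac2\rho,\qquad H\le\frac{2n}{s\rho}\ \text{ if }s\ge1,\qquad H\le\frac1\rho\ \text{ if }s\in\{0,n\},\qquad H\le nR\ \text{ if }s\in\{0,1,n\}.\tag{1}$$
For $s=1$, $R$ is the average effective resistance to the worker in $S$. Finally, put
$$\omega:=\begin{cases}\frac{\kappa\delta}{32}\min\{1,\delta n/s\}&\text{if }0<s<n,\\[2pt] \frac{\kappa\delta}{32}&\text{otherwise,}\end{cases}\qquad \mathrm{Err}_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\bar x^t)|^2,\quad \bar x^t:=\frac1n\sum_ix_i^t.$$

**Theorem 4.1.** Under Assumptions 1–3, with $\gamma=\omega s/n$, there are constant parameters $\eta,\alpha$ for which Algorithm 1 satisfies the following.

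(i) If $S\neq\emptyset$, then
$$\mathrm{Err}_T=O\Bigg(\sqrt{\frac{LF_0\sigma^2}{nT}}+\bigg(\frac{LF_0}{T}\Big(\sigma\sqrt{\frac R\omega}+\frac\zeta{\rho\omega}\Big)\bigg)^{2/3}+\frac{H(LF_0+\zeta_0^2)}{\omega T}\Bigg).$$

(ii) If $S=\emptyset$, then
$$\mathrm{Err}_T=\frac1\delta\cdot O\Bigg(\sqrt{\frac{LF_0\sigma^2}{nT}}+\bigg(\frac{LF_0}{T}\Big(\sigma\sqrt R+\frac\zeta\rho\Big)\bigg)^{2/3}+\frac{LF_0/\delta+\zeta_0^2}{\rho T}\Bigg).$$

The same bounds hold for the local models, with $\frac1n\sum_i|\nabla f(x_i^t)|^2$ in place of $|\nabla f(\bar x^t)|^2$.

The first term in (i) is optimal for $nT$ stochastic gradients, even with exact communication (Arjevani et al., 2023). Neither the size nor the location of $S$ affects it.

The proof is in Appendix A, and its idea is as follows. A DCD worker's offset from its neighbors enters its next compressor input. The offset thus acts as a control variate, much as in EF21 (Richtárik et al., 2021). It corrects every direction except a common shift of all models. That direction is driven by the *averaged* momentum, which explains the linear speedup in (ii).

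Now let one worker move linearly and slowly, as in line 3. The others settle around it until their inputs $v_i$ are small. Since $\sum_iv_i=-\eta\sum_im_i$, the slow worker's input is then close to $-\eta\sum_im_i$. It performs momentum SGD with the gradients of the whole network.

The next theorem shows that the gap between (i) and (ii) is real.

**Theorem 4.2.** Let $S=\emptyset$. Fix $W$ as in Assumption 1, $L,F_0,\sigma>0$ and $T\ge4$. In each case below there is a convex problem with $f_1=\dots=f_n$ that satisfies Assumption 2 and on which the stated bound holds for all $\eta>0$, $\alpha\in(0,1]$ and $b\in\{0,1\}$. The constant $c_0>0$ is absolute.

(a) For every $\delta\le\frac12$ there is a deterministic $\delta$-compression operator on $\mathbb R^4$, satisfying Assumption 3 with $\kappa=(2-\beta)/4$, for which
$$\mathrm{Err}_T\ge c_0\min\bigg\{LF_0,\ \frac1\delta\sqrt{\frac{LF_0\sigma^2}{nT}}\bigg\}.$$

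(b) For top-$k$ (with $\delta=k/d'$) or scaled sign (with $\delta=1/d'$), applied separately to two layers of size $d'$,
$$\mathrm{Err}_T\ge c_0\min\bigg\{LF_0,\ \frac1{\sqrt\delta}\sqrt{\frac{LF_0\sigma^2}{nT}}\bigg\}.$$

The proof is in Appendix B. For small $\epsilon$, DCD therefore needs of order $LF_0\sigma^2/(n\delta^2\epsilon^2)$ iterations in the worst case to reach $\mathrm{Err}_T\le\epsilon$. The first error memory removes the whole factor $\delta^{-2}$.

## 5 Comparison to Baselines

The transient time is the number of iterations after which the $1/\sqrt{nT}$ term dominates. The table shows its dependence on $n,\rho,\delta$. The first three rows are as reported by Alghunaim & Yuan (2026, Table 1).

| Method | Workers with feedback | Extra assumption | Transient time |
|---|---|---|---|
| CHOCO-SGD | $n$ | bounded gradients | $n^3\rho^{-8}\delta^{-4}$ |
| MoTEF | $n$ | none | $n^3\rho^{-10}\delta^{-4}$ |
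| CED-EF | $n$ | none | $n^3\rho^{-4}\delta^{-4}$ |
| Algorithm 1, $b=1$ | $1$ | none | $n^3\rho^{-2}\delta^{-2}+n\rho^{-2}\delta^{-4}$ |
| Algorithm 1, $b=1$ | $n$ | none | $n^3\rho^{-2}\delta^{-2}$ |

The last two rows follow from Theorem 4.1(i) and (1), which give the finer bound $O(n^3R^2/\omega^2)$. On a ring, $R=O(n)$ and $\rho=\Theta(n^{-2})$. For $\delta\ge1/n$, one memory then gives $O(n^5/\delta^2)$, against $O(n^{11}/\delta^4)$ for CED-EF.

With $b=0$ and $S=[n]$, the theorem covers the momentum version of CHOCO-SGD. It improves the factor $\rho^2\delta$ in the bound of Koloskova et al. (2020) to $\rho\delta$ and weakens bounded gradients to bounded heterogeneity. We do not claim that our lower-order terms are optimal. Without compression, accelerated gossip has a better dependence on $\rho$ (Lu & De Sa, 2021).

## 6 Conclusion

Gossip and local momentum are enough for linear speedup under arbitrary biased compression. Error feedback saves a further worst-case factor $\delta^{-2}$ in iterations, and one worker can supply the entire saving.

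Our upper bounds use a momentum factor that tends to one as $T$ grows, and we report no experiments. The lower bounds concern DCD with constant parameters shared by all workers and layers. For top-$k$ and sign specifically, the loss in the leading term lies between $\delta^{-1/2}$ and $\delta^{-1}$, and its exact order remains open.

## References

- S. Alghunaim, K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- P. Barooah, J. Hespanha. Graph effective resistance and distributed control: Spectral properties and applications. *CDC*, 2006.
- A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.
- T. Chen, X. Liu, W. Lu. Pinning complex networks by a single controller. *IEEE Trans. Circuits Syst. I*, 2007.
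- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
- S. Horváth, P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. *ICLR*, 2021.
- R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. *ICLR*, 2025.
- S. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- A. Koloskova, T. Lin, S. Stich, M. Jaggi. Decentralized deep learning with arbitrary communication compression. *ICLR*, 2020. arXiv:1907.09356.
- Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
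- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- W. Shi, Q. Ling, G. Wu, W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.*, 2015.
- Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
- H. Tang, S. Gan, C. Zhang, T. Zhang, J. Liu. Communication compression for decentralized training. *NeurIPS*, 2018.
- A. Xie, X. Ren, X. Yi, T. Yang, X. Wang. Compressed distributed stochastic nonconvex optimization with differential privacy. arXiv:2603.21640, 2026.
- X. Zhang, J. Liu, Z. Zhu, E. Bentley. Communication-efficient network-distributed optimization with differential-coded compressors. arXiv:1912.03208, 2019.
- H. Zhao, B. Li, Z. Li, P. Richtárik, Y. Chi. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. *NeurIPS*, 2022.

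## A Convergence of Algorithm 1

We prove a bound for all sufficiently small $\alpha$ (Theorem A.5) and then tune $\alpha$.

### A.1 A Common Framework for All Sets $S$

Let $\theta:=\omega$ if $S\neq\emptyset$ and $\theta:=1$ if $S=\emptyset$. Throughout this appendix,
$$c:=\frac\kappa{240},\qquad \gamma=\frac{\omega s}n,\qquad 0<\alpha\le\frac{c^2\omega}H,\qquad \eta=\frac{c\alpha}{\theta L}.\tag{2}$$

Local variables are stacked as the rows of $n\times d$ matrices $X,\hat X,M,V,\Lambda$. The matrix $\partial f(X)$ has rows $\nabla f_i(x_i)$, and $\Xi^t$ holds the gradient noise at time $t$. A vector in $\mathbb R^d$ is identified with the matrix that has it in every row. A bar denotes the row average, and $A_S$ is $A$ with the rows outside $S$ set to zero. We use
$$\langle A,B\rangle:=\tfrac1n\sum_i\langle a_i,b_i\rangle,\qquad |A|^2:=\langle A,A\rangle,\qquad |A|_\pm^2:=\tfrac1n\sum_i\mu_i^{\pm1}|a_i|^2,$$
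together with $|A|_\Gamma^2:=\langle A,\Gamma A\rangle$ and $|A|_K^2:=\langle A,KA\rangle$.

For a random sequence we write
$$\Delta A^t:=A^{t+1}-A^t,\qquad \operatorname{avg}:=\frac1T\sum_{t=0}^{T-1}\mathbb E,\qquad \|A\|^2:=\operatorname{avg}|A^t|^2,$$
and likewise $\|A\|_-$ and $\|A\|_\Gamma$. Delaying a sequence and padding it with zeros does not increase these seminorms. All second moments below are finite, by induction on $t$.

**Lemma A.1.** We have $\Gamma K=\Pi$, $K\Gamma K=K$, $\Gamma K\Gamma=\Gamma$ and $(I-J)\Gamma(I-J)=K^\dagger$. For every $A$,
$$|\Gamma A|\le\sqrt H\,|A|_\Gamma\le H|A|_-\le H|A|,\qquad |\bar A|\le\sqrt2\,|A|_-.\tag{3}$$
Moreover, $\frac12\le\|K^\dagger\|_2\le\min\{H,1/\rho\}$, and (1) holds.

*Proof.* The identities follow from $K\Pi=K$, $\Pi\mathbf 1=0$, $\Pi^2=\Pi$ and $K^\dagger K=I-J$.

The columns of $\Gamma A$ are orthogonal to $\pi$, so $|\Gamma A|^2\le|\Gamma A|_+^2\le H|\Gamma A|_K^2=H|A|_\Gamma^2$. Together with $|A|_\Gamma^2\le|A|_-|\Gamma A|_+$, this gives the first part of (3). The second part follows from $\sum_i\mu_i\le2n$. Next, $\|K^\dagger\|_2\le\|\Gamma\|_2\le H$, and the nonzero eigenvalues of $K$ lie in $[\rho,2]$.

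It remains to prove (1). We have $\Gamma_{ii}=(e_i-\pi)^\top K^\dagger(e_i-\pi)\le2/\rho$. If $s\in\{0,n\}$, then $\Gamma=K^\dagger$. If $S=\{j\}$, then $\Gamma$ is the inverse of $K$ with row and column $j$ deleted, padded with zeros. In these cases $H=\|\Gamma\|_2\le nR$.

For general $s\ge1$, let $\pi^\top u=0$ and $u':=u-\bar u\mathbf 1$. Then $\sum_iu_i^2=\sum_iu_i'^2+n\bar u^2$ and $\sum_{i\in S}u_i'^2=\sum_{i\in S}u_i^2+s\bar u^2$. Hence
$$\sum_i\mu_iu_i^2\le\Big(1+\frac ns\Big)\sum_iu_i'^2\le\frac{2n}{s\rho}\,u^\top Ku.\qquad\square$$

### A.2 Proofs

Put $P:=\Delta X$, $E:=X-\hat X$, $x_\pi:=\sum_i\pi_ix_i$ and $p:=\Delta x_\pi$. Define
$$U:=V-KE=-KX-\Lambda-\eta M,\qquad \mathcal D:=\omega\|V\|_-^2+\|P\|^2.$$
Since $\mathbf 1^\top K=0$, we have $\bar\Lambda=0$ and $\bar U=\bar V=-\eta\bar M$.

**Lemma A.2.** The following three bounds hold:
$$\operatorname{avg}\Big(\langle U,P\rangle-\tfrac12|P|_K^2\Big)\ge\frac\kappa2\mathcal D,\qquad \|U\|_\Gamma\le2\sqrt H\,\|V\|_-,\qquad \|p\|^2\le\theta\mathcal D.$$

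The factor $\theta$ in the last bound is the only source of the gain from $S\ne\emptyset$.

*Proof.* Let $\mathcal D_S:=\omega\|V_S\|_-^2=\gamma\|V_S\|^2$. Since $P_S=\gamma V_S$, we have $\operatorname{avg}\langle V_S,P_S\rangle=\mathcal D_S$ and $\|P_S\|^2=\gamma\mathcal D_S$. Assumption 3, applied outside $S$, gives
$$\operatorname{avg}\Big(\langle V,P\rangle-\tfrac12|P|_K^2\Big)\ge(1-\gamma)\mathcal D_S+\kappa\|P_{S^c}\|^2+\kappa\delta\|V_{S^c}\|^2.$$

We have $E^0=0$, and $E^{t+1}$ is the compression error of $E^t+P_S^t$. Thus $\|E\|\le\sqrt{1-\delta}\,(\|E\|+\|P_S\|)$, which gives $\|E\|\le\frac2\delta\sqrt{\gamma\mathcal D_S}$. Therefore
$$\operatorname{avg}\langle KE,P\rangle\le\frac{4\gamma}\delta\mathcal D_S+\frac4\delta\sqrt{\gamma\mathcal D_S}\,\|P_{S^c}\|.$$
The last term vanishes if $s\in\{0,n\}$. Otherwise $\gamma\le\kappa\delta^2/32$, and it is at most $\frac14\mathcal D_S+\frac\kappa2\|P_{S^c}\|^2$. Also $\gamma+4\gamma/\delta\le\frac14$, because $\gamma\le\omega\le\delta/64$. The left side of the first claim is thus at least
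$$\tfrac12\mathcal D_S+\tfrac\kappa2\|P_{S^c}\|^2+\kappa\delta\|V_{S^c}\|^2\ge\tfrac\kappa2\mathcal D.$$

For the second claim, $\|KE\|_\Gamma\le\sqrt2\|E\|\le\frac{\sqrt2}{32}\|V\|_-\le\sqrt H\|V\|_-$, and (3) bounds $\|V\|_\Gamma$.

For the third, if $S=\emptyset$ then $|p|=|\bar P|\le|P|$. Otherwise $p=\frac\omega n\sum_{i\in S}v_i$, and Cauchy–Schwarz gives $|p|^2\le\omega^2|V_S|_-^2$. $\square$

Next we split the momentum as $M=A+N$, where
$$A^t=(1-\alpha)A^{t-1}+\alpha\,\partial f(X^t),\qquad N^t=(1-\alpha)N^{t-1}+\alpha\Xi^t,\qquad A^{-1}=-N^{-1}=\partial f(X^0).$$
The $\Xi^t$ are martingale differences with $\mathbb E|\Xi^t|_\Gamma^2\le\sigma^2R$ and $\mathbb E|\bar\Xi^t|^2\le\sigma^2/n$. Also $|\nabla f(x^0)|^2\le2LF_0$. Summing geometric series gives
$$\|N\|_\Gamma\le\frac\nu{\sqrt\alpha},\qquad \|\bar N\|^2\le\frac{2LF_0}{\alpha T}+\frac{\alpha\sigma^2}n,\qquad\text{where }\ \nu^2:=\frac{|\partial f(X^0)|_\Gamma^2}T+\alpha^2\sigma^2R.\tag{4}$$
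The first bound also holds for the sequence $(N^{t-1})_{t\ge0}$.

Let $B:=\partial f(X)-A$ and $Z:=\eta A+\Lambda$, so that $U=-KX-Z-\eta N$. Since $X-x_\pi=\Gamma KX$, the iterates split into a slow and a fast part:
$$X=Y+\Theta,\qquad Y:=x_\pi-\Gamma Z,\qquad \Theta:=-\Gamma(U+\eta N).$$
We will apply smoothness along $y:=\bar Y$. Define the scalars
$$\mathcal E:=\sqrt{\mathcal D+\eta^2\nu^2},\qquad \ell:=\frac{\sqrt\theta\,\mathcal E}\alpha,\qquad \varepsilon:=\|\bar N\|+\frac{\eta L\zeta}\rho.$$
From (2), Lemma A.2, $\omega\le\theta$ and $H\ge\frac12$ we obtain
$$\|V\|_-\le\frac{\mathcal E}{\sqrt\omega},\qquad \|p\|\le\alpha\ell,\qquad \|P\|\le\ell,\qquad \eta LH\le c,\qquad \eta L\alpha\ell^2=c\,\mathcal E^2,\tag{5}$$
$$\max\big\{\alpha H\|V\|_-,\ \sqrt{\alpha H}\,\eta\nu,\ \alpha\eta LH\ell\big\}\le c\sqrt\omega\,\mathcal E\le c\alpha\ell.\tag{6}$$

**Lemma A.3.** We have
$$\|\Delta Y\|\le2\alpha\ell,\qquad \|B\|\le3L\ell,\qquad \sqrt H\|\Delta Z\|_\Gamma\le13c\sqrt\omega\,\mathcal E,\qquad L\|X-y\|\le L\ell+2\varepsilon.$$

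*Proof.* By (3), (4), (6) and Lemma A.2, $\|\Theta\|\le2H\|V\|_-+\eta\nu\sqrt{H/\alpha}\le3c\ell$. Moreover $\Theta^0=\eta\Gamma\partial f(X^0)$, so
$$|\Theta^0|\le\eta\nu\sqrt{HT}\le c\ell\sqrt{\alpha T}.\tag{7}$$

*Momentum lag.* Unrolling the recursion for $A$ gives
$$B^t=\sum_{j\ge0}\alpha(1-\alpha)^j\big(\partial f(X^t)-\partial f(X^{\max\{t-j,0\}})\big).$$
We use smoothness and insert $X=Y+\Theta$. The weights sum to one, the mean of $j$ is at most $1/\alpha$, and the terms with $j>t$ have total weight $(1-\alpha)^{t+1}$. The triangle inequality yields
$$\|B\|\le L\Big(\frac{\|\Delta Y\|}\alpha+2\|\Theta\|+\frac{|\Theta^0|}{\sqrt{\alpha T}}\Big)\le L\Big(\frac{\|\Delta Y\|}\alpha+\ell\Big).\tag{8}$$
Since $\Delta A^t=\alpha(\partial f(X^{t+1})-A^t)$, it follows that
$$\|\Delta A\|\le\alpha(\|B\|+L\|P\|)\le L(\|\Delta Y\|+2\alpha\ell).\tag{9}$$

*Motion of the slow part.* If $b=0$, then $\Delta Z=\eta\Delta A$. If $b=1$, the identity $K\hat X=-V-Z-\eta N$ gives
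$$\Delta Z=-\alpha Z+C,\qquad C:=\eta\Delta A-\alpha V-\alpha\eta N.$$
By (3), (4) and (6), $\sqrt H\|C\|_\Gamma\le\eta H\|\Delta A\|+2c\sqrt\omega\,\mathcal E$. Unrolling from $Z^0=\eta\,\partial f(X^0)$ shows that for $b=1$,
$$\alpha\sqrt H\|Z\|_\Gamma\le\sqrt{\alpha H}\,\eta\nu+\sqrt H\|C\|_\Gamma\le\eta H\|\Delta A\|+3c\sqrt\omega\,\mathcal E.\tag{10}$$
For both values of $b$ we conclude that
$$\sqrt H\|\Delta Z\|_\Gamma\le2\eta H\|\Delta A\|+5c\sqrt\omega\,\mathcal E.\tag{11}$$

As $\Delta Y=p-\Gamma\Delta Z$, the bounds (9) and (11) give
$$\|\Delta Y\|\le\alpha\ell+2c(\|\Delta Y\|+2\alpha\ell)+5c\alpha\ell.$$
This proves the first claim, and (8) gives the second. By (9) and (6), $\eta H\|\Delta A\|\le4c\sqrt\omega\,\mathcal E$, so (11) gives the third.

*Consensus.* We have $X-y=\Theta-(I-J)\Gamma Z$. If $b=1$, then (10) gives $\|\Gamma Z\|\le7c\ell$, and hence $\|X-y\|\le10c\ell$.

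If $b=0$, then $(I-J)\Gamma Z=\eta K^\dagger A+(I-J)\Gamma(\eta\bar A)$. Here
$$\eta\bar A=-\bar V-\eta\bar N,\qquad A=\partial f(y)+\big(\partial f(X)-\partial f(y)\big)-B,\qquad |K^\dagger\partial f(y)|\le\zeta/\rho.$$
Therefore
$$\|X-y\|\le3c\ell+\frac{\eta\zeta}\rho+c\|X-y\|+3c\ell+\sqrt2c\ell+\eta H\|\bar N\|.$$
Multiplying by $L$ gives $(1-c)L\|X-y\|\le8cL\ell+\varepsilon$. The last claim follows in both cases. $\square$

**Lemma A.4.** We have
$$\frac\kappa2\mathcal D\le-\eta\operatorname{avg}\langle\bar M,p\rangle+\tfrac12\eta^2\nu^2+28c\,\mathcal E^2.$$

*Proof.* Let $\tilde U^0:=0$ and $\tilde U^{t+1}:=U^t-KP^t$. By Lemma A.1,
$$\tfrac12|\tilde U^{t+1}|_\Gamma^2=\tfrac12|U^t|_\Gamma^2-\langle U^t,\Pi P^t\rangle+\tfrac12|P^t|_K^2,\qquad \langle U,\Pi P\rangle=\langle U,P\rangle+\eta\langle\bar M,p\rangle.$$
Put $D^t:=\Delta Z^{t-1}-\eta\alpha N^{t-1}$, with $\Delta Z^{-1}:=0$. Then $U^t+D^t=\tilde U^t-\eta\alpha\Xi^t$ for all $t\ge0$. The matrix $\tilde U^t$ is determined before $\Xi^t$ is drawn. Using $\frac12|U|_\Gamma^2\le\frac12|U+D|_\Gamma^2+|U|_\Gamma|D|_\Gamma$, we get
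$$\tfrac12\mathbb E|U^t|_\Gamma^2\le\tfrac12\mathbb E|\tilde U^t|_\Gamma^2+\tfrac12\eta^2\nu^2+\mathbb E\big[|U^t|_\Gamma|D^t|_\Gamma\big].$$
We combine the two relations, telescope, and apply Lemma A.2. The remaining term is bounded by (4)–(6) and Lemma A.3:
$$\|U\|_\Gamma\|D\|_\Gamma\le2\|V\|_-\big(\sqrt H\|\Delta Z\|_\Gamma+\sqrt{\alpha H}\,\eta\nu\big)\le28c\,\mathcal E^2.\qquad\square$$

**Theorem A.5.** Under Assumptions 1–3 and (2), $\mathrm{Err}_T$ and its analogue for the local models are at most
$$O\bigg(\frac\theta\omega\Big(\frac{LF_0}{\alpha T}+\frac{\alpha\sigma^2}n+\alpha^2\chi\Big)+\frac{H\zeta_0^2}{\omega T}\bigg),\qquad \chi:=\frac{\sigma^2R}\theta+\frac{\zeta^2}{\theta^2\rho^2}.$$

*Proof.* We bound the first term in Lemma A.4 using $p=\Delta y+\overline{\Gamma\Delta Z}$. Since $\eta\|\bar M\|\le\sqrt2\|V\|_-$, the second summand contributes at most $13\sqrt2\,c\,\mathcal E^2\le19c\,\mathcal E^2$.

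By Lemma A.3,
$$\|\bar M-\nabla f(y)\|\le\|\bar N\|+\|B\|+L\|X-y\|\le4L\ell+3\varepsilon.\tag{12}$$
Smoothness gives $-\langle\nabla f(y^t),\Delta y^t\rangle\le f(y^t)-f(y^{t+1})+\frac L2|\Delta y^t|^2$. It also gives $f(y^0)-\inf f\le2F_0+L|\Theta^0|^2$, because $y^0=x^0-\bar\Theta^0$. With $\|\Delta y\|\le2\alpha\ell$, (5) and (7), we obtain
$$\begin{aligned}-\eta\operatorname{avg}\langle\bar M,\Delta y\rangle&\le\frac{2\eta F_0}T+c\eta^2\nu^2+2\eta L\alpha^2\ell^2+2\eta\alpha\ell(4L\ell+3\varepsilon)\\&\le\frac{2\eta F_0}T+11c\,\mathcal E^2+6\eta\sqrt\theta\,\varepsilon\,\mathcal E.\end{aligned}$$

Since $(28+19+11)c\le\kappa/4$, Lemma A.4 yields
$$\frac\kappa4\mathcal E^2\le\frac{2\eta F_0}T+\eta^2\nu^2+6\eta\sqrt\theta\,\varepsilon\,\mathcal E,\qquad\text{so}\qquad \mathcal E^2=O\Big(\frac{\eta F_0}T+\eta^2\nu^2+\eta^2\theta\varepsilon^2\Big).$$

The square root of either error measure is at most $\|\nabla f(y)\|+L\|X-y\|$. By (12), this is at most
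$$\|\bar M\|+5L\ell+5\varepsilon\le\frac{2\mathcal E}{\eta\sqrt\omega}+5\varepsilon.$$
The error is therefore
$$O\Big(\frac{F_0}{\eta\omega T}+\frac{\nu^2}\omega+\frac\theta\omega\varepsilon^2\Big).$$
To finish, insert (2) and (4), and use $|\partial f(X^0)|_\Gamma^2\le H(2LF_0+\zeta_0^2)$ and $H/\omega\le1/\alpha$. $\square$

### A.3 Tuning the Parameters

*Proof of Theorem 4.1.* We balance the terms as in Koloskova et al. (2020, Lemma A.4) and take
$$\alpha=\min\bigg\{\Big(\frac{nLF_0}{\sigma^2T}\Big)^{1/2},\ \Big(\frac{LF_0}{\chi T}\Big)^{1/3},\ \frac{c^2\omega}H\bigg\}.$$
The inner bracket in Theorem A.5 becomes
$$O\bigg(\sqrt{\frac{LF_0\sigma^2}{nT}}+\Big(\frac{LF_0\sqrt\chi}T\Big)^{2/3}+\frac{HLF_0}{\omega T}\bigg).$$
Part (i) is the case $\theta=\omega$. Part (ii) is the case $\theta=1$, where $\omega=\kappa\delta/32$ and $H\le1/\rho$. $\square$

## B Lower Bounds without Error Feedback

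In each part of Theorem 4.2, define $g>0$ by letting $g^2$ be $\frac1{64}$ times the stated minimum. Let $\psi$ be the Huber function, equal to $\frac L2r^2$ for $|r|\le g/L$ and to $g|r|-\frac{g^2}{2L}$ otherwise. Both instances have the form
$$f_i=f=\tfrac L2|u|^2+\psi(r),\qquad u^0=\sqrt{F_0/L},\qquad r^0=\frac gL+\frac{F_0}{4g}.$$
This function is convex and $L$-smooth, with initial gap at most $F_0$. We have $|\psi'|\le g$ everywhere, and $\psi'(r)=g$ for $r\ge g/L$. Write $h:=\eta\alpha L$. The symbol $\gtrsim$ hides absolute constants.

### B.1 Proof of Theorem 4.2(a)

The variables are $(u,a,r)\in\mathbb C\times\mathbb R\times\mathbb R$. The gradient noise is $\mathcal N(0,\sigma^2)$ in coordinate $a$ and zero elsewhere.

Let $\tau:=\delta+\mathrm i\sqrt{\delta(1-\delta)}$. The operator $Q$ multiplies $u$ by $\tau$. It multiplies $a+\mathrm ir$ by $\tau$ if $a\ge0$, and by the conjugate of $\tau$ otherwise. Since $|1-\tau|^2=1-\delta$ and $\operatorname{Re}\tau=|\tau|^2$, it is a $\delta$-compression operator with $\langle x,Q(x)\rangle=|Q(x)|^2$. Assumption 3 follows from Appendix C.

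The $r$-coordinate of $Q(u,a,r)$ is $\delta r+\sqrt{\delta(1-\delta)}\,|a|$. Let $\bar m_a^j$ be the $a$-coordinate of the averaged momentum. From $\bar V=-\eta\bar M$ and the triangle inequality, we get on every network
$$\bar r^t\ge r^0-\eta\delta gt+\eta\sqrt{\delta/2}\;G_t,\qquad G_t:=\sum_{j<t}|\bar m_a^j|.\tag{13}$$

**Case 1: $\eta\le F_0/(4\delta g^2T)$.** By (13), $\bar r^t\ge g/L$ for all $t<T$. Hence $\mathrm{Err}_T\ge g^2$.

**Case 2: $\eta L\ge4\alpha$.** All workers have the same $u^t$. With $\alpha':=1-\alpha$ and $u^{-1}:=u^0$,
$$u^{t+1}=(1+\alpha'-h\tau)u^t-\alpha'u^{t-1}.$$
Let $z_1,z_2$ be the characteristic roots, with $|z_1|\ge|z_2|$. Their product is $\alpha'$ and their sum is not real. Write $z_1=\varrho e^{\mathrm i\varphi}$, where $\varrho>0$ and $\varrho\ge\sqrt{\alpha'}$. Then
$$z_1+z_2=(\varrho+\alpha'/\varrho)\cos\varphi+\mathrm i(\varrho-\alpha'/\varrho)\sin\varphi.$$
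If $\varrho<1$, this point lies strictly inside the ellipse with semi-axes $1+\alpha'$ and $\alpha$. But $h\ge4\alpha^2$ and $\delta\le\frac12$ give
$$\Big(1-\frac{h\delta}{1+\alpha'}\Big)^2+\frac{h^2\delta(1-\delta)}{\alpha^2}\ge1-2h\delta+\frac{h^2\delta}{2\alpha^2}\ge1.$$
Therefore $|z_1|\ge1>|z_2|$.

The solution is $u^t=(c_1z_1^t+c_2z_2^t)u^0$, where
$$c_1=\frac{z_1-\alpha'}{z_1-z_2},\qquad c_2=\frac{\alpha'-z_2}{z_1-z_2}.$$
We have $|z_1-\alpha'|^2-\alpha'|z_1-1|^2=\alpha(\varrho^2-\alpha')\ge0$ and $|\alpha'-z_2|=\frac{\alpha'}\varrho|z_1-1|$. Thus $|c_1|\ge|c_2|$. Since $c_1+c_2=1$, it follows that $|c_1|\ge\frac12$.

Let $t_0:=\lfloor(T-1)/2\rfloor$ and $0\le t\le t_0$. If $|z_1|^{t_0}\ge2$ or $|z_2|^{t_0}\le\frac12$, then
$$|u^{t+t_0}|+|u^t|\ge|u^{t+t_0}-z_2^{t_0}u^t|=|c_1z_1^t(z_1^{t_0}-z_2^{t_0})u^0|\ge\tfrac14|u^0|.$$
Otherwise, the identity $u^{2t}-(z_1^t+z_2^t)u^t=-(z_1z_2)^tu^0$ gives $|u^{2t}|+3|u^t|\ge\frac12|u^0|$. In both cases, squaring and summing over $t$ yields $\sum_{t<T}|u^t|^2\gtrsim T|u^0|^2$. Hence $\mathrm{Err}_T\gtrsim LF_0\ge g^2$.

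**Case 3: neither condition holds.** Then $\alpha>LF_0/(16\delta g^2T)$. By the choice of $g$, this implies $\alpha T\ge4$ and $\alpha\sigma^2/n\ge256\,\delta g^2$.

The variable $\bar m_a^j$ is a centered Gaussian with variance
$$\frac{\alpha\sigma^2}n\cdot\frac{1-(1-\alpha)^{2(j+1)}}{2-\alpha}.$$
For $j+1\ge T/4$ this is at least $100\,\delta g^2$. Hence $\mathbb EG_t\ge3\sqrt\delta\,gt$ for $t\ge T/2$. Minkowski's inequality gives $\mathbb EG_t^2\le\frac\pi2(\mathbb EG_t)^2$, where $\pi$ is now the circle constant.

By the Paley–Zygmund inequality, $G_t\ge\frac12\mathbb EG_t\ge\sqrt{2\delta}\,gt$ with probability at least $\frac1{2\pi}$. On this event, (13) gives $\bar r^t\ge r^0$. Thus $\mathrm{Err}_T\gtrsim g^2$. $\square$

### B.2 Proof of Theorem 4.2(b)

There are unit vectors $e,e'\in\mathbb R^{d'}$ with $Q(\lambda e)=\lambda e$ and $\langle e',Q(\lambda e')\rangle=\delta\lambda$ for all real $\lambda$. For top-$k$, with any fixed rule for ties, take $e=e_1$ and $e'=\mathbf 1/\sqrt{d'}$. For sign, exchange the two. Let $u$ be the component of the first layer along $e$, and $r$ the component of the second layer along $e'$. The noise is $\mathcal N(0,\sigma^2)$ along $e$ in the first layer.

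*Second layer.* All workers agree, and for $t<T$ their momentum is a multiple of $e'$ of norm at most $g\min\{1,\alpha T\}$. With $\eta':=\eta\min\{1,\alpha T\}$, we get $r^t\ge r^0-\eta'\delta gT$. So $\mathrm{Err}_T\ge g^2$ unless
$$\eta'>\frac{F_0}{4\delta g^2T},\tag{14}$$
which we now assume.

*First layer.* Every compressor input is a multiple of $e$, so compression is exact. The average $\bar u$ follows momentum SGD with noise variance $\sigma^2/n$. Define the noiseless solution by $\phi_0=1$, $D_{-1}=0$ and
$$D_t:=\phi_{t+1}-\phi_t=(1-\alpha)D_{t-1}-h\phi_t.$$
The averaged noise at time $j$ enters $\bar u^t$ with coefficient $D_{t-1-j}/L$. Therefore
$$L^2\,\mathbb E(\bar u^t)^2=LF_0\,\phi_t^2+\frac{\sigma^2}n\sum_{j<t}D_j^2.\tag{15}$$

Let $t_0:=\lfloor T/2\rfloor$ and $\Sigma:=\sum_{j<t_0}D_j^2$. Multiply the recursion at time $j$ by $D_j+D_{j-1}$ and sum over $j\le t$. For $t<t_0$ this gives
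$$h(1-\phi_t\phi_{t+1})=D_t^2+\alpha\sum_{j\le t}D_{j-1}(D_j+D_{j-1})\le D_t^2+2\alpha\Sigma.$$

If $\sum_{t\le t_0}\phi_t^2\ge t_0/2$, then (15) gives $\mathrm{Err}_T\gtrsim LF_0$. Otherwise, averaging the last display over $t<t_0$ gives $h/2\le(1/t_0+2\alpha)\Sigma$, so $\Sigma\gtrsim\eta'L$. By (15) and (14),
$$\mathrm{Err}_T\gtrsim\frac{\eta'L\sigma^2}n\ge\frac{LF_0\sigma^2}{4\delta g^2nT}\ge g^2.\qquad\square$$

## C Compression Schemes

Definition 3.1 is equivalent to $2\,\mathbb E\langle x,Q(x)\rangle\ge\mathbb E|Q(x)|^2+\delta|x|^2$. This gives Assumption 3 in two situations.

- **Any operator, if $\beta<1$.** We can take $\kappa=(1-\beta)/2$. The matrix $(3I+W)/4$ has $\beta\le\frac12$.
- **Any $W$, if $\mathbb E\langle x,Q(x)\rangle\ge\mathbb E|Q(x)|^2$.** The left side of Assumption 3 is then at least $(1-\beta/2)\,\mathbb E\langle x,Q(x)\rangle$, so we can take $\kappa=(2-\beta)/4$.

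The second condition holds for top-$k$ and unscaled random-$k$, which are coordinate projections. It holds for scaled sign, $Q(x)=\frac{\|x\|_1}d\operatorname{sgn}(x)$, because $\langle x,Q(x)\rangle=\|x\|_1^2/d\ge|Q(x)|^2$. It also holds for $Q=\delta Q'$ whenever $Q'$ is unbiased with $\mathbb E|Q'(x)|^2\le|x|^2/\delta$, which covers scaled QSGD. The condition is preserved when operators are applied layer by layer.
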